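# Exact Load-Independent Stability Limits of Control Conditioning in Fixed-Frequency Current-Mode Buck Converters

Claude

*Autonomous unpublished manuscript*

***Abstract*—Interference on the current sensor can destabilize current-mode control. The known interference bounds come from models with fixed current ramps or a single slow $RC$ load. We determine when such a guarantee holds in the switched circuit for every incrementally passive load. The setting is a fixed-frequency buck converter with a stiff supply, an open voltage loop, and an output voltage that stays below a given rating. Its comparator may act on a weighted average of the current samples of the present cycle. We give an explicit margin whose sign decides load-independent large-signal stability. A positive margin makes the on-times of any two trajectories converge, for any number of unsynchronized converters on a common load. A negative margin permits a subharmonic for some periodically varying passive load and periodic command. For an ideal comparator, the criterion is exactly the fixed-ramp bound of Cui and Avestruz. We then find the optimal averaging against interference of bounded amplitude and unrestricted bandwidth. With a deadbeat ramp and a guaranteed load conductance $G$, the limiting amplitude for long on-times is $3GV_{\rm in}/8$, and there is no limit for on-times below $2GL$. Constant off-time control, in contrast, can be destabilized by a passive load without any interference.**

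## I. Introduction

As switching frequencies rise, the ringing on a current sensor becomes hard to separate from the current ramp. Cui and Avestruz [1] treat this interference as an uncertainty inside the current control loop, and call the repair of that loop *control conditioning*. For fixed rising and falling slopes $m_1$ and $m_2$, they show that fixed-frequency peak current control is globally stable when the interference slope is below $(m_1-m_2)/2$. This extends the classical duty-cycle boundary [5]. Slope compensation, filtering, and comparator delay are developed as remedies in [2], [4].

In a real converter the slopes depend on the output voltage. That voltage is set by capacitors, interconnect resonances, loads, and other converters, many of which the controller designer does not know. Two questions follow. Which conditioning methods still guarantee stability in this circuit? How much interference can the best of them tolerate?

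Existing results answer these questions only for a specified plant. The small-gain criterion of [3] treats a sampled model of one converter with a slow $RC$ load, and that paper reports a simulated instability that the fixed-ramp bound misses. Fang [6] gives exact period-doubling boundaries, which are local. Sufficient large-signal tests for a given pulse-width modulated plant are developed in [7], [8]. The stability of individual converters need not survive their interconnection [10].

We answer both questions for fixed-frequency buck converters, without state-space averaging or time-scale separation, for triggers that average the samples of the present cycle. Our starting point is the energy in the increment of Sanders and Verghese [9]. The key observation is that the bound of [1] is precisely the condition under which a latched comparator cannot add to this energy. Filtering spoils that property, and we compute the exact load conductance needed to restore it. The use of passivity to characterize stability against all passive environments is due to Colgate and Hogan [11]. The idea that physical damping can pay for sampling appears for linear haptic controllers in [12]. To our knowledge, the exact criterion and the optimal conditioning below are new.

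Section II gives the model, the criterion, the optimal conditioning, and the failure of constant off-time control. Section III concludes the paper. The longer proofs are in the appendices.

## II. Load-Independent Conditioning Approach

### A. Power Circuit and Load

Each converter obeys

$$L\frac{di}{dt}=V_{\rm in}u-v,\qquad u\in\{0,1\},\tag{1}$$

where $V_{\rm in}$ is constant and $v$ is locally bounded. Series resistances and diodes are counted as part of the load.

Fix a voltage rating $\bar V>0$ and a compensation slope $m_s\ge0$. Define

$$m_1=\frac{V_{\rm in}-\bar V}{L},\quad m_2=\frac{\bar V}{L},\quad M=\frac{V_{\rm in}}{L},\quad \Gamma=m_s+\frac{m_1-m_2}{2}.\tag{2}$$

We assume the classical condition $\Gamma>0$. A trajectory is *rated* if $v\le\bar V$ at all times.

Several converters may drive different ports of one load. Each has its own parameters and clock, and we suppress the converter index. The symbol $\delta$ before a signal denotes its difference between two trajectories.

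**Definition 1.** A load is *passive*, with port conductances $G\ge0$, if for any two of its solutions there are an absolutely continuous $E_\ell\ge0$ and a function $\mathcal D\ge0$ such that

$$\dot E_\ell\le\sum_{\rm ports}\left(\delta v\,\delta i-G\,\delta v^2\right)-\mathcal D .\tag{3}$$

By Tellegen's theorem, this includes any network of linear inductors and capacitors, monotone resistors, diodes, ideal transformers with possibly time-varying ratios, and independent sources, with a conductance $G$ across each port. Here $E_\ell$ is the energy that the difference signals would store, and $\mathcal D$ is the further power that they would dissipate. An ideal clamp at $\bar V$ is passive and makes every trajectory rated.

With $E=E_\ell+\sum L\,\delta i^2/2$, equations (1) and (3) give

$$\dot E\le\sum_{\rm ports}\left(V_{\rm in}\,\delta u\,\delta i-G\,\delta v^2\right)-\mathcal D .\tag{4}$$

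### B. Interference and Averaging Triggers

The clock has period $T$, and the maximum on-time is $T_m\le T$. Within a cycle, time is measured from the clock edge. The command $i_c$ is constant in each cycle and may change between cycles.

The sensor reads $i+w$. In each cycle, $w$ is any member of a class $\mathcal W$ of Lipschitz functions on $[0,T_m]$, so it need not repeat. We assume that $\mathcal W$ is nonempty and closed under multiplication by numbers in $[0,1]$.

**Definition 2.** An *averaging trigger* is a family of probability measures $k_t$ on $[0,t]$, for $0\le t\le T_m$. The weights $g_t(s)=k_t([s,\infty))$, $s>0$, must be nondecreasing in $t$, and the mean sampling time $\int g_t(s)\,ds$ must be Lipschitz in $t$. The comparator input is

$$r(t)=\int\big[i(s)+w(s)+m_1(t-s)\big]\,k_t(ds)+m_st .\tag{5}$$

The switch turns on at the clock edge. It latches off at the first $t\ge0$ with $r(t)\ge i_c$, or at $T_m$ if there is no such time.

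The term $m_1(t-s)$ extrapolates old samples and contributes only a fixed waveform to the ramp. When $v\equiv\bar V$ and $w=0$, every averaging trigger has the same pole $(m_s-m_2)/(m_s+m_1)$. Fixing $m_s$ therefore compares triggers at equal nominal speed.

Two functions describe the effect of the averaging:

$$\psi(t)=\int w\,dk_t=w(0)+\int_0^t g_t\,\dot w\,ds,\qquad \theta(t)=\int_0^t\big(1-g_t(s)\big)^2ds .\tag{6}$$

Both are Lipschitz. The first is the interference that reaches the comparator. The second measures how stale the samples are.

**Definition 3.** Let $c=V_{\rm in}/(4GL^2)$. The *margin* of a converter is

$$\gamma=\inf_{w\in\mathcal W}\ \operatorname*{ess\,inf}_{0<t<T_m}\left[\Gamma+\dot\psi(t)-c\,\theta(t)\right].\tag{7}$$

If $G=0$, we read $c\theta$ as $0$ when $\theta=0$ and as $+\infty$ otherwise.

Table I lists familiar triggers. Sample-and-hold is the emulated current mode described in [13].

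**Table I. Design conditions that imply $\gamma>0$.**

| Trigger | $g_t(s)$ for $0<s\le t$ | Interference | Condition |
|---|---|---|---|
| Ideal comparator | $1$ | $\lvert\dot w\rvert\le\Lambda$ | $\Lambda<\Gamma$ |
| Delay $d$ | $\mathbf 1_{s\le t-d}$ | $\lvert\dot w\rvert\le\Lambda$ | $\Lambda+cd<\Gamma$ |
| Low-pass filter, preset at the clock | $1-e^{-(t-s)/d}$ | $\lvert w\rvert\le A$ | $2A/d+cd/2<\Gamma$ |
| Moving average | $\min\{1,(t-s)/d\}$ | $\lvert w\rvert\le A$ | $2A/d+cd/3<\Gamma$ |
| Sample-and-hold | $0$ | any | $cT_m<\Gamma$ |

**Definition 4.** A converter is *unconditionally stable* if the on-time difference of any two rated trajectories tends to zero, for every passive load, every command sequence, and every sequence of interference functions in $\mathcal W$. The two trajectories share the load, commands, and interference.

### C. Large-Signal Stability of the Switched Circuit

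Theorem 1 shows that a positive margin is sufficient. Each converter is checked separately, and no relation is needed between its clock and the time constants of the load.

Let $\Delta$ be the absolute difference of the two on-times in a cycle, and put

$$\gamma_\rho=\gamma-(e^{\rho T}-1)\Gamma-\rho MT/8 .$$

We take each switch to be off before its first clock edge.

**Theorem 1.** Let finitely many converters, each with $\gamma>0$, drive a passive load. Any two rated trajectories with the same commands and interference satisfy

$$E(t)+\int_0^t\mathcal D+\sum V_{\rm in}\gamma\,\Delta^2\le E(0),\tag{8}$$

where the sum runs over all converters and all cycles completed by time $t$. In particular, each converter is unconditionally stable.

If also $\mathcal D\ge\rho E$, with $\rho>0$ small enough that every $\gamma_\rho\ge0$, then $E(t)\le e^{-\rho t}E(0)$.

The proof rests on an estimate for one cycle. It allows the two trajectories to have different inputs.

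**Lemma 1.** Suppose $\gamma\ge0$, and consider one cycle of two rated trajectories. Let one have interference in $\mathcal W$ and the other have continuous interference. Let their functions $\psi-i_c$ differ by at most $\eta$. For $\rho\ge0$ and $0\le t_f\le T$, put $\ell=\int_0^{t_f}e^{\rho t}|\delta u|\,dt$. Then

$$\int_0^{t_f}e^{\rho t}\left(V_{\rm in}\delta u\,\delta i-G\,\delta v^2\right)dt\le V_{\rm in}\,\ell\,(\eta-\gamma_\rho\Delta).\tag{9}$$

*Proof.* For $0\le t\le T_m$, whatever the state of the switch, define

$$y(t)=i(t)-\frac1L\int_0^t(1-g_t)(\bar V-v)\,ds .\tag{10}$$

While the switch is on, $di/dt=m_1+(\bar V-v)/L$. Fubini's theorem then gives $r=y+\psi+m_st$. By (1),

$$y(t)=i(0)+\int_0^t(Mu-m_2)\,ds+\frac1L\int_0^t g_t\,(\bar V-v)\,ds .\tag{11}$$

The last term is continuous. It is also nondecreasing, because $v\le\bar V$ and $g_t$ increases with $t$. Hence $y$ has slope at least $m_1$ while the switch is on, and at least $-m_2$ while it is off.

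The claim is immediate if $\Delta=0$. Otherwise, label the trajectories so that their on-times are $\tau^-<\tau^+$, and take $\delta$ to be $+$ minus $-$. Then $\delta u$ is the indicator of $W=(\tau^-,\tau^+)$.

Since $\tau^-<T_m$, the first comparator input is at or above its command at $\tau^-$. Since $\tau^+>0$, the second is at or below its command at $\tau^+$. Using $\psi$ for the interference that lies in $\mathcal W$, we obtain

$$y^+(\tau^+)-y^-(\tau^-)\le\eta-\int_W(m_s+\dot\psi).$$

For $t\in W$, the slope bounds give

$$y^+(t)\le y^+(\tau^+)-m_1(\tau^+-t),\qquad y^-(t)\ge y^-(\tau^-)-m_2(t-\tau^-).$$

Put $q(t)=\frac M2(t-\tau^-)(\tau^+-t)$ and $\Theta=\int_W\theta$. Combining these inequalities with (7),

$$\delta y(t)\le\eta-\int_W(\Gamma+\dot\psi)-\dot q(t)\le\eta-\gamma\Delta-c\Theta-\dot q(t).\tag{12}$$

Let $X^2=\int_0^{t_f}\delta v^2$ and $W'=W\cap[0,t_f]$. By (10) and the Cauchy–Schwarz inequality,

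$$\delta i\le\delta y+\sqrt{\theta}\,X/L\quad\text{on }W'.\tag{13}$$

We multiply (12) and (13) by $V_{\rm in}e^{\rho t}$ and integrate over $W'$. Since $q(\tau^-)=0$ and $0\le q\le M\Delta^2/8$ on $W$, integration by parts gives

$$-\int_{W'}e^{\rho t}\dot q\le\rho\,\ell\,MT\Delta/8 .$$

The term containing $X$ satisfies

$$MX\int_{W'}e^{\rho t}\sqrt\theta\le MX\sqrt{e^{\rho T}\ell\,\Theta}\le GX^2+V_{\rm in}\,c\,e^{\rho T}\ell\,\Theta .$$

This term is absent if $G=0$, since $\gamma\ge0$ then forces $\theta\equiv0$.

Finally, $X^2\le\int_0^{t_f}e^{\rho t}\delta v^2$. Also $c\Theta\le\Gamma\Delta$, because $0\in\mathcal W$ and $\gamma\ge0$. Collecting terms gives (9). ∎

*Proof of Theorem 1.* Integrate (4), and apply (9) with $\eta=\rho=0$ to every complete or partial cycle. A complete cycle has $\ell=\Delta$, and a partial cycle makes a nonpositive contribution. This gives (8). For the last claim, multiply (4) by $e^{\rho t}$ before integrating, and use (9) with that $\rho$. ∎

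The same estimates hold if the hypotheses are met only after a finite time, or if a cycle is in progress at $t=0$. One then replaces $E(0)$ by a finite constant.

Suppose that the exponential estimate applies and that $E$ is a positive definite quadratic form in the circuit state. If the clocks, commands, interference, and load have a common period, we may compare a rated trajectory with its own shift by that period. The differences are summable, so the trajectory converges to a waveform of that period. This excludes subharmonics and chaos.

Fixed-frequency valley control is covered by the substitution $(u,i,v)\mapsto(1-u,-i,V_{\rm in}-v)$.

### D. The Ideal Comparator

For the ideal comparator $\theta=0$, so no load conductance is needed.

**Corollary 1.** With an ideal comparator and $|\dot w|\le\Lambda$, the converter is unconditionally stable if

$$\Lambda<m_s+\frac{m_1-m_2}{2}.\tag{14}$$

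For $m_s=0$ this is Theorem 2 of [1], now valid in the switched circuit. On the constant-voltage load $v\equiv\bar V$, the interference $w=-\Gamma t$ puts the pole at $-1$. Thus the fixed-ramp model is the worst case among all passive loads that respect the rating.

For the standard output stage, the rating need not be assumed. Appendix A proves the following result, which includes discontinuous conduction.

**Corollary 2.** Let a converter with an ideal comparator and unidirectional inductor current feed a capacitor $C$ in parallel with a resistor $R$. Suppose that $|\dot w|\le\Lambda$ and $i_c-w\le I$ in every cycle, where $I>0$. If

$$\Lambda<m_s+\frac{V_{\rm in}-2RI}{2L},$$

then any two trajectories with nonnegative initial current and voltage converge to each other. For a constant command and repeating interference, they converge to a single $T$-periodic orbit.

When (14) fails, subharmonics can occur at frequencies that are hard to predict [1]. Their power can still be bounded, whatever their spectrum.

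**Corollary 3.** Let converters with ideal comparators drive a passive load, with $G=0$ in (3). Compare a rated trajectory with continuous interference $|w|\le A$ to a rated interference-free trajectory with the same commands. Then

$$\limsup_{t\to\infty}\frac1t\int_0^t\mathcal D\le\sum_{\rm converters}\frac{V_{\rm in}A^2}{4\Gamma T}.$$

*Proof.* Apply (9) with $\mathcal W=\{0\}$, $\eta=A$, and $\rho=0$. Since $\ell\le\Delta$, we have $\ell(A-\Gamma\Delta)\le A^2/(4\Gamma)$ in each cycle. ∎

### E. Necessity of the Margin

Theorem 2 shows that no term of (7) can be improved, including the factor $1/4$ in $c$. The proof is in Appendix B.

**Theorem 2.** Suppose $\gamma<0$. Then there exist

- an integer $N\ge1$ and a command sequence of period $N$,
- a function $w\in\mathcal W$, repeated in every cycle, and
- an $NT$-periodic passive load, linear apart from independent sources and having at most two states,

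for which the converter has a rated $2NT$-periodic trajectory whose on-times do not have period $N$. In particular, the converter is not unconditionally stable.

The last statement follows by comparing the trajectory with its shift by $NT$. Theorems 1 and 2 therefore decide every case except $\gamma=0$.

The destabilizing load is a voltage source or a damped resonator coupled through modulated transformers. In general, the command skips pulses. If $g_t$ takes only the values $0$ and $1$, and $T_m\le\bar VT/V_{\rm in}$, the construction works with $N=1$ and a constant command.

One consequence is that when $G=0$, only the ideal comparator can be unconditionally stable. Any staleness must be paid for with load conductance.

### F. Optimal Conditioning

Let $G>0$. Let $\mathcal W$ consist of all Lipschitz functions with $|w|\le A$, with no bound on their slope or bandwidth. Faster replacement of old samples now raises $|\dot\psi|$, and slower replacement raises $\theta$. Theorem 3 resolves this tradeoff over all averaging triggers.

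Write $x_+=\max\{x,0\}$. Let $\lambda_*$ be the unique continuous solution of

$$2A\lambda(t)+c\int_0^t\Big(1-\int_s^t\lambda_+\Big)_+^2ds=\Gamma .\tag{15}$$

Let $T_c(A)$ be its first zero, or $\infty$ if it has none. Define

$$T_0=\frac{\Gamma}{c}=\frac{4GL^2\Gamma}{V_{\rm in}},\qquad A_0=\frac{3\Gamma^2}{8c}=\frac{3GL^2\Gamma^2}{2V_{\rm in}} .\tag{16}$$

**Theorem 3.** Fix $m_s$, $G>0$, and $A>0$.

1. If $T_m<T_c(A)$, the trigger
$$g_t(s)=\min\Big\{1,\int_s^t\lambda\Big\},\qquad 0<s\le t,\tag{17}$$
has a positive margin and is unconditionally stable. Here $\lambda$ solves (15) with $\Gamma$ decreased by a sufficiently small amount.
2. If $T_m>T_c(A)$, no averaging trigger is unconditionally stable.
3. $T_c(A)=\infty$ if and only if $A\le A_0$. Moreover, $T_c(A)>T_0$ for all $A$, and $T_c(A)\to T_0$ as $A\to\infty$.

The proof is in Appendix C. The optimal trigger is a moving average that admits new samples at rate $\lambda(t)$ and discards the oldest first.

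Table I gives simple triggers for the two ends of the tradeoff. Sample-and-hold is stable for every amplitude when $T_m<T_0$. A moving average of width $3T_0/2$ is stable for every $T_m$ when $A<A_0$.

For the deadbeat ramp $m_s=m_2$, we have $\Gamma=M/2$, and

$$T_0=2GL,\qquad A_0=\tfrac38\,GV_{\rm in}.$$

For example, $V_{\rm in}=12$ V, $L=240$ nH, and $1/G=10\ \Omega$ give $T_0=48$ ns and $A_0=0.45$ A. These are limits on stability. A stable loop still passes interference through to the current.

### G. The Constant Off-Time Current Control Loop

In the fixed-ramp model, constant off-time control tolerates interference slopes below $m_1/2$ at every duty cycle [1, Theorem 1]. This result has no counterpart to Corollary 1, as Appendix D shows.

**Proposition 1.** Consider a constant off-time buck converter with an ideal comparator, a constant command, no ramp, and no interference. For every $V\in(0,V_{\rm in})$, there is a time-invariant passive load on which the converter has an orbitally unstable periodic orbit with $v$ uniformly as close to $V$ as desired. The load is a voltage source in series with one parallel $LC$ tank.

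Small output ripple alone therefore does not justify a fixed-ramp model.

## III. Conclusion

For fixed-frequency buck converters that respect a voltage rating, the sign of (7) decides whether an averaging trigger is stable on every passive load. The fixed-ramp interference bound survives unchanged for the ideal comparator. Averaging costs an exactly known amount of margin, and (15) gives the best tradeoff between interference amplitude and on-time.

The criterion can be conservative for a particular known load. We have not treated closed voltage loops, boost converters, constant-power loads, saturating inductors, nonlinear comparator dynamics, or filters that carry memory between cycles.

## Appendix A: Proof of Corollary 2

Model the unidirectional conduction by an ideal series diode. Then $v=v_C-v_D$, where $v_D\ge0$, $i\ge0$, and $v_Di=0$. Hence $\delta v_D\,\delta i\le0$, and (3) holds with $G=0$, $E_\ell=C\,\delta v_C^2/2$, and $\mathcal D=\delta v_C^2/R$. Also $v\le v_C$ and $v_C\ge0$.

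While the switch is on, $i\le I$. While it is off, $i$ does not increase. The current cannot remain above $I$ forever, since the switch would then stay off and the free $RLC$ response would decay. So eventually $i\le I$, and $\limsup v_C\le RI$.

Choose $\bar V>RI$ for which (14) holds. Both trajectories are eventually rated, so (8) gives $\delta v_C\in L^2$. The states and their derivatives are bounded. Thus $\delta v_C$ and $\delta\dot v_C=(\delta i-\delta v_C/R)/C$ are uniformly continuous. Barbalat's lemma gives $\delta v_C\to0$, then $\delta\dot v_C\to0$, and so $\delta i\to0$.

For repeating data, the cycle map sends $[0,I]\times[0,RI]$ into itself. It is continuous there, because $r$ increases with slope at least $m_1+m_s-\Lambda>0$ while the switch is on. Brouwer's theorem gives a $T$-periodic orbit, and every trajectory converges to it. ∎

## Appendix B: Proof of Theorem 2

We prescribe subharmonic waveforms, make them satisfy the trigger, and then build a passive load that produces them.

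**1. Choice of interference.** Choose $w\in\mathcal W$ with $\Gamma+\dot\psi<c\theta$ on a set of positive measure. Let $\sigma=\operatorname{ess\,sup}(-\dot\psi)$.

*Case (a): $\sigma>\Gamma$.* Scale $w$ down so that $\Gamma<\sigma<\Gamma+M/2$. Choose a point $\tau\in(0,T_m)$ where $\dot\psi(\tau)<-\Gamma$. For small $h>0$, scale $w$ down again so that

$$\psi(\tau+h)-\psi(\tau-h)=-2h\Gamma .\tag{18}$$

*Case (b): $\sigma\le\Gamma$.* Choose $\tau\in(0,T_m)$ where $\psi$ is differentiable and the violation holds. After scaling $w$ by a factor slightly below one,

$$0<\gamma_0:=\Gamma+\dot\psi(\tau)<c\,\theta(\tau).$$

In both cases $\sigma<\Gamma+M/2=m_1+m_s$. By (11), $r$ is strictly increasing during every pulse of a rated trajectory. Any crossing of the command is therefore the first crossing.

**2. Waveforms.** Let $P=NT$ satisfy $\bar VP>V_{\rm in}\tau$. Let $u$ have period $2P$, with one pulse of length $\tau+h$ starting at $0$, one of length $\tau-h$ starting at $P$, and no others.

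Put $v=v^*+\phi$, where $\phi(t+P)=-\phi(t)$ and $v^*$ has period $P$. Fix $\tau_1\in(\tau,T_m)$, and take $h<\min\{\tau,\tau_1-\tau\}$. On $[0,\tau_1]$ set $v^*=\bar V-Kh$, where $K\ge0$ is chosen below. On $(\tau_1,P)$ let $v^*$ be the constant for which $\int_0^Pv^*=V_{\rm in}\tau$. This constant stays below $\bar V$ by a fixed amount as $h\to0$.

Equation (1) now has a $2P$-periodic solution $i=i^*+\tilde i$, where $i^*$ has period $P$ and $\tilde i(t+P)=-\tilde i(t)$. On $(0,P)$,

$$L\,\frac{d\tilde i}{dt}=\frac{V_{\rm in}}{2}\mathbf 1_{(\tau-h,\tau+h)}-\phi,\qquad 2\tilde i(0)=\frac1L\int_0^P\phi-Mh .\tag{19}$$

By (11) and (19), the comparator inputs at the ends of the two pulses agree exactly when

$$\begin{aligned}&2h\Gamma+\psi(\tau+h)-\psi(\tau-h)+\frac{Kh}{L}\int(g_{\tau+h}-g_{\tau-h})\\&\qquad=\frac1L\int_0^P(g_{\tau+h}+g_{\tau-h}-1)\,\phi .\end{aligned}\tag{20}$$

Use their common value as the command in the cycles that start at multiples of $P$. In all other cycles, use a command so low that the switch stays off.

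In case (a), take $K=0$ and $\phi=0$. Then (20) is (18). The load is the voltage source $v^*(t)$, which satisfies (3) for every $G$. This finishes case (a).

**3. Power balance in case (b).** In $L^2(0,P)$, put $p=2g_\tau-1$ and $e(s)=\operatorname{sgn}(\tau-s)$. Let $\kappa=\int g_\tau(1-g_\tau)$. Direct integration gives

$$\|e\|^2=P,\qquad\|p\|^2=P-4\kappa>0,\qquad\langle p,e\rangle=P-2\theta(\tau)-2\kappa .$$

Define

$$\theta_P=\tfrac12\big(\|p\|\|e\|-\langle p,e\rangle\big)=\theta(\tau)+\kappa-\tfrac12\Big(P-\sqrt{P^2-4\kappa P}\Big).$$

Then $\theta_P\to\theta(\tau)$ as $P\to\infty$, with equality for every $P$ if $\kappa=0$. Fix $N$ so that $\gamma_0<c\,\theta_P$ as well. The bounded function $f=e/\|e\|-p/\|p\|$ is nonzero and satisfies

$$-\langle p,f\rangle\langle e,f\rangle=\theta_P\|f\|^2>0 .\tag{21}$$

Set $\phi=h\beta f$ on $(0,P)$. The left side of (20) is $2h\gamma_0+o(h)$, and the right side is $h\beta(\langle p,f\rangle+o(1))/L$. For small $h$, we can therefore solve (20) exactly for $\beta$, and

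$$\beta\to\beta_0=2L\gamma_0/\langle p,f\rangle .$$

The limit does not depend on $K$. Choosing $K>|\beta_0|\sup|f|$ makes the trajectory rated for small $h$.

By (19), $\tilde i(\tau)=-\langle e,\phi\rangle/(2L)$. On $(\tau-h,\tau+h)$, we have $\tilde i(t)=\tilde i(\tau)+M(t-\tau)/2+O(h^2)$. Multiply (19) by $\tilde i$ and integrate, using $\tilde i(P)^2=\tilde i(0)^2$:

$$\int_0^P\phi\,\tilde i=V_{\rm in}h\,\tilde i(\tau)+O(h^3).$$

Let $j=\tilde i-G\phi$. By (21),

$$\int_0^P\phi j=h^2\beta_0^2\|f\|^2\left(\frac{V_{\rm in}\theta_P}{4L^2\gamma_0}-G\right)+o(h^2).\tag{22}$$

This is positive for small $h$. Fix such an $h$.

**4. The load.** The product $\phi j$ has period $P$ and positive mean. Let $H$ be the $P$-periodic solution of $\dot H=\phi j-\epsilon H$. As $\epsilon\downarrow0$, the function $\epsilon H$ tends uniformly to that mean. So $H>0$ for some $\epsilon>0$. Put

$$x^*(t)=\sqrt{2H}\begin{pmatrix}\cos(\pi t/P)\\ \sin(\pi t/P)\end{pmatrix},\qquad n(t)=\frac{\phi\,x^*}{2H},\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

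The vector $n$ is bounded and has period $P$. Define the load by

$$\dot x=\frac{\pi}{P}Jx-\frac\epsilon2x+n\,\big[i-i^*-G(v-v^*)\big],\qquad v=v^*+n^{\mathsf T}x .$$

Its increments satisfy

$$\frac{d}{dt}\frac{|\delta x|^2}{2}=\delta v\,\delta i-G\,\delta v^2-\frac\epsilon2|\delta x|^2,$$

so it is passive. Substitution shows that $x=x^*$ solves it with $v=v^*+\phi$ and $i=i^*+\tilde i$. The prescribed waveforms thus form a rated closed-loop trajectory, with on-times $\tau+h$ and $\tau-h$ a time $P$ apart. ∎

## Appendix C: Proof of Theorem 3

Write (15) as $\lambda=\mathcal V\lambda$, where

$$\mathcal V\lambda=\frac{\Gamma-cI_\lambda}{2A},\qquad I_\lambda(t)=\int_0^t\Big(1-\int_s^t\lambda_+\Big)_+^2ds .$$

The operator $\mathcal V$ preserves pointwise order, and

$$|\mathcal V\lambda-\mathcal V\mu|(t)\le\frac{ct}{A}\int_0^t|\lambda-\mu| .$$

On each compact interval, Picard iteration therefore converges to a unique solution $\lambda_*$, which depends continuously on $\Gamma$. Iterating also gives the comparison principle

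$$\lambda\le\mathcal V\lambda\quad\Longrightarrow\quad\lambda\le\lambda_* .\tag{23}$$

**Part 1.** Replace $\Gamma$ by $\Gamma-\epsilon$ in (15). For small $\epsilon>0$, the solution $\lambda$ remains positive on $[0,T_m]$.

Let $k_t$ have density $\lambda(s)$ on the interval $(s_t,t)$ where $\int_s^t\lambda<1$, and place any remaining mass at $0$. This is an averaging trigger with weights (17), and $\theta=I_\lambda$. By (6), for almost every $t$,

$$\dot\psi(t)=\lambda(t)\big[w(t)-w(s_t)\big]\ge-2A\lambda(t).$$

Hence $\gamma\ge\epsilon$, and Theorem 1 applies.

**Part 2.** Suppose that an averaging trigger is unconditionally stable. By Theorem 2, $\gamma\ge0$. Define $\lambda=(\Gamma-c\theta)/(2A)$, which is continuous and nonnegative. Applying (7) to $\pm w$ gives $|\dot\psi|\le2A\lambda$ for every $w\in\mathcal W$.

Fix $0<s\le t$ and $0<\epsilon<s$. Let $w$ equal $-A$ up to time $s-\epsilon$, equal $A$ from time $s$ on, and be linear in between. Then

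$$\psi(s-\epsilon)=-A,\qquad\psi(t)\ge-A+2A\,g_t(s).$$

Letting $\epsilon\to0$ yields $g_t(s)\le\int_s^t\lambda$. Therefore $\theta\ge I_\lambda$, which says that $\lambda\le\mathcal V\lambda$. By (23), $\lambda_*\ge0$ on $[0,T_m]$.

On the other hand,

$$\dot I_{\lambda}(t)=1-2\lambda_+(t)\int_0^t\Big(1-\int_s^t\lambda_+\Big)_+ds .$$

At a zero of $\lambda_*$, this gives $\dot\lambda_*=-c/(2A)<0$. Thus $\lambda_*$ is negative immediately after $T_c$, and $T_m\le T_c$.

**Part 3.** Suppose $A\le A_0$, and put $d=3T_0/2$. The constant $\lambda=1/d$ has $I_\lambda\le d/3$, so

$$\mathcal V\lambda\ge\frac{\Gamma}{4A_0}=\frac1d .$$

By (23), $\lambda_*\ge1/d$, and $T_c=\infty$.

Conversely, suppose $T_c=\infty$. Then $0<\lambda_*\le\Gamma/(2A)$. Let $\bar\lambda=\limsup_{t\to\infty}\lambda_*(t)$. For every $\mu>\bar\lambda$, we have $\liminf I_{\lambda_*}\ge1/(3\mu)$. Hence

$$2A\bar\lambda+\frac{c}{3\mu}\le\Gamma .$$

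This forces $\bar\lambda>0$. Letting $\mu\downarrow\bar\lambda$ and using the arithmetic–geometric mean inequality gives $8Ac/3\le\Gamma^2$, that is, $A\le A_0$.

Finally, $\lambda_*(0)>0$ implies $I_{\lambda_*}(t)<t$ for $t>0$, so $T_c>T_0$. For fixed $t>T_0$,

$$I_{\lambda_*}(t)\ge t\Big(1-\frac{\Gamma t}{2A}\Big)_+^2>T_0$$

when $A$ is large. Then $\lambda_*(t)<0$, which proves $T_c\to T_0$. ∎

## Appendix D: Proof of Proposition 1

Let $T=T_{\rm off}/(1-V/V_{\rm in})$. For small $\epsilon>0$, put $\vartheta=\pi+\epsilon^2$ and $\omega=\vartheta/T$. Place a tank with impedance

$$Z(s)=\frac{\epsilon L\omega^2s}{s^2+(1-\epsilon)\omega^2}$$

in series with the source $V$. Its voltage $v_t=v-V$ satisfies

$$\ddot v_t+\omega^2v_t=\epsilon\omega^2(V_{\rm in}u-V).$$

Drive this equation with the $T$-periodic switch function of off-time $T_{\rm off}$. Since $\omega T\to\pi$, there is a periodic solution with zero mean and $v_t=O(\epsilon)$. The inductor current is then periodic, and its additive constant can be chosen to meet the command at turn-off. It increases throughout the on-time, with final slope $\sigma=(V_{\rm in}-V)/L+O(\epsilon)>0$. This is a closed-loop periodic orbit.

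The impulse response from $u$ to $i$ is $M(1-\epsilon+\epsilon\cos\omega t)$. Shifting the $n$th turn-off by $\xi_n$ shifts the following turn-on by the same amount. With $\alpha=\omega T_{\rm off}$, the linearized trigger equation is

$$\sigma\xi_n+\epsilon M\sum_{l\ge1}\big[\cos l\vartheta-\cos(l\vartheta-\alpha)\big]\xi_{n-l}=0 .$$

For $|z|>1$, the sequence $\xi_n=z^n$ is a solution exactly when

$$\chi(z):=\sigma+\epsilon M\,\frac{(1-\cos\alpha)(z\cos\vartheta-1)-z\sin\alpha\sin\vartheta}{z^2-2z\cos\vartheta+1}=0 .$$

This function is continuous on $(-\infty,-1]$ and tends to $\sigma>0$ at $-\infty$. At the other endpoint,

$$\chi(-1)=\sigma-\frac{\epsilon M}{2}\Big[1-\cos\alpha+\sin\alpha\,\cot\frac{\epsilon^2}{2}\Big].$$

Since $\alpha\to\pi(1-V/V_{\rm in})\in(0,\pi)$, this is negative for small $\epsilon$. Hence $\chi$ has a root $z<-1$.

The corresponding on-time perturbation $(z-1)z^n$ is nonzero, so this mode is not a shift in phase. The smooth return map at turn-off therefore has the multiplier $z$, and the orbit is unstable. ∎
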